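\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Lie}{\mathcal L}

\begin{document}
\title{Extremum seeking with practical exponential convergence to arbitrary smooth minima of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-order Lie brackets give extremum seeking systems an exponential rate at flat minima, but the available designs impose sign conditions on high-order derivatives of the cost. We remove these conditions. The cost is smooth in $n$ variables, its minimizer $x^*$ is its only critical point, and it grows at least like $\|x-x^*\|^m$ near $x^*$, where $m$ is any known upper bound on the order. For every such cost, a memoryless system with two inputs per coordinate is, after tuning, practically exponentially stable on compact sublevel sets. It approximates a smooth flow that does not depend on the required accuracy. If the Thom--Boardman type of the minimum is known, finitely many brackets suffice, and dithers of growing frequency and amplitude give exponential convergence to $x^*$ itself. If the type is unknown, the brackets become longer as the accuracy increases, and we prove that no finite combination of brackets can replace them. We also characterize the families of degenerate minima of bounded order that one Lie bracket system can stabilize exponentially.
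\end{abstract}

\section{Introduction}
Let $J$ be a cost function on an open set $D\subseteq\R^n$ which is accessible only through its values. We study the system
\begin{equation}\label{sys}
\dot x=u_1^\varepsilon(t)+J(x)\,u_2^\varepsilon(t),\qquad x(0)=x^0,
\end{equation}
where $u_1^\varepsilon,u_2^\varepsilon$ are $\R^n$-valued dithers with a small period $\varepsilon$. It is control-affine, with vector fields $e_i$ and $Je_i$, $i=1,\dots,n$. Suitable dithers make its solutions follow a Lie bracket system (LBS), whose right-hand side is obtained by iterating the operation
\begin{equation}
[f,g]=(Dg)f-(Df)g .
\end{equation}

The goal of extremum seeking (ES) is to bring $x(t)$ to the minimizer $x^*$ of $J$. In the first-order designs of \cite{Durr,GZE}, the LBS is a gradient flow. When the optimal value $J^*$ is unknown and $J-J^*$ behaves like $\|x-x^*\|^m$ with $m>2$, the rate is only polynomial. Longer brackets were used in \cite{Labar,PE}. Grushkovskaya and Eisa \cite{GE25,GE} generated the field $-\sigma(\partial_i^{m-1}J)_{i=1}^n$ and proved \emph{practical exponential stability}: for every $\rho>0$ and all small $\varepsilon$,
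\begin{equation}\label{pes}
\|x(t)-x^*\|\le\lambda\|x^0-x^*\|e^{-\gamma t}+\rho,\qquad t\ge0,
\end{equation}
with $\lambda,\gamma$ independent of $\rho$. Their result \cite[Theorems 2 and 3]{GE} uses the exact value of $m$, the two-sided bound
\begin{equation}\label{iso}
\alpha_1\|x-x^*\|^m\le J(x)-J^*\le\alpha_2\|x-x^*\|^m,
\end{equation}
and the sign condition $\sum_i(x_i-x_i^*)\partial_i^{m-1}J(x)\ge\beta_1\|x-x^*\|^2$.

Two later papers enlarge this class. In \cite{GE26}, coordinate derivatives of several odd orders are added. This covers some costs of unknown or mixed degree, under a sign condition for each order. The discrete-time method of \cite{AGE} follows $-\nabla\Delta^{m/2-1}J$ and can estimate $m$ online. It assumes \eqref{iso} and a sign condition on that field, which holds locally if the leading Taylor form is convex. Section~\ref{sec:ex} gives quartic polynomials in two variables for which all these fields fail.

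\textbf{Motivation \& contributions.} Weakening the local assumptions on multi-variable costs is left as future work in \cite{GE}. We show that, for smooth costs, the lower bound in \eqref{iso} is the only local assumption needed. The minimum may be nonconvex, have different orders in different directions, or lie in a curved valley. Every isolated minimum of an analytic function satisfies this bound for some $m$. For costs with a single critical point and initial states in compact sublevel sets, we prove the following.
\begin{enumerate}
\item For given $n$ and $m$, the minima fall into finitely many types. For each type, a finite combination of brackets gives \eqref{pes} for every cost of that type, once a gain is large enough (Theorem~\ref{thm:known}). All costs satisfying \eqref{iso} have the same type.
\item Without knowledge of the type, and with only an upper bound $m$ on the order, system \eqref{sys} can still be tuned to satisfy \eqref{pes}. It then approximates a fixed smooth flow by brackets of increasing length (Theorem~\ref{thm:unknown}).
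\item We give a necessary and sufficient condition for one LBS to stabilize a family of degenerate minima of bounded order exponentially. We also show that fields linear in $J$ cannot cover even the class \eqref{iso} when $n\ge2$ and $m\ge4$, and that the flow in 2) cannot be replaced by a finite combination of brackets (Theorem~\ref{thm:nec}).
\end{enumerate}

The types come from Boardman's iterated Jacobian extensions \cite{Boardman}. In numerical algebra, the same idea is used to regularize singular roots under the name of deflation \cite{LVZ,HW}. Our main tasks are to generate the resulting nonlinear expressions with the fields $e_i$ and $Je_i$ alone, and to exclude spurious equilibria.

\section{Preliminaries}
\subsection{Notations}
We write $e_i$ for the standard basis vectors, $\partial_v=\sum_iv_i\partial_i$, $DF$ for the Jacobian matrix, and $\nabla^2J$ for the Hessian. The \emph{length} of an iterated bracket is the number of fields in it. The letter $C$ denotes constants that may change from line to line.

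A \emph{differential polynomial} is a real polynomial in finitely many symbols $\partial^\alpha J$, $|\alpha|\ge0$. These form a ring $\A$, on which $\partial_i$ acts by the Leibniz rule. We write $F[J]$ for the function obtained by substituting a particular cost into $F$, and omit $[J]$ when the cost is fixed. Finally, $\Lie\subset\A^n$ is the real Lie algebra generated by $e_i$ and $Je_i$, $i=1,\dots,n$. Its elements are formulas that do not depend on the cost.

\subsection{Lie bracket approximations}
The first lemma is a version of the classical construction by commutators of flows; see \cite{MM}, and \cite{Liu} for sinusoidal inputs.

\begin{lemma}\label{lem:real}
Let $V=\sum_{j=1}^qc_jB_j\in\Lie$, where $B_j$ is a bracket of length $r_j\le r$. There are smooth $1$-periodic functions $\omega_j:\R\to\R^{2n}$, independent of the cost, such that the dithers
\begin{equation}\label{dith}
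u^\varepsilon(t)=(u_1^\varepsilon(t),u_2^\varepsilon(t))=\sum_{j=1}^q\varepsilon^{1/r_j-1}\omega_j(t/\varepsilon)
\end{equation}
have the following property. For every $J\in C^\infty(D)$ and compact $\Omega\subset D$, there are $C,\varepsilon_0>0$ such that, for $x^0\in\Omega$ and $\varepsilon\le\varepsilon_0$, the solution of \eqref{sys} exists on $[0,\varepsilon]$ and
\[
\|x(\varepsilon)-x^0-\varepsilon V[J](x^0)\|\le C\varepsilon^{1+1/r},\qquad
\max_{0\le t\le\varepsilon}\|x(t)-x^0\|\le C\varepsilon^{1/r}.
\]
\end{lemma}
\begin{proof}
For a smooth input $\omega$ supported in $(0,1)$, let $\Phi_s$ be the time-one map of \eqref{sys} with the input $s\omega$. It is smooth in $(s,x)$ near $\{0\}\times D$. Compressing the input in time, with the reciprocal increase in amplitude, does not change $\Phi_s$. The input $-\omega(1-t)$ gives $\Phi_s^{-1}$, and concatenation of inputs gives composition of maps.

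We claim that for each $c\in\R$ and each bracket $B$ of length $l$, some $\omega$ independent of $J$ gives $\Phi_s=\mathrm{id}+s^lcB+O(s^{l+1})$. For $l=1$, take a bump with integral $c$ in the corresponding channel. Otherwise write $cB=[Y_1,Y_2]$ and, by induction, let $\Phi^i_s=\mathrm{id}+s^{l_i}Y_i+O(s^{l_i+1})$ with $l_1+l_2=l$. Regard vector fields as derivations. The Taylor series in $s$ of the operator $\varphi\mapsto\varphi\circ\Phi_s^i$ is $T_i=1+s^{l_i}Y_i+\cdots$. The series for $(\Phi_s^2)^{-1}\circ(\Phi_s^1)^{-1}\circ\Phi_s^2\circ\Phi_s^1$ is therefore
\[
T_1T_2T_1^{-1}T_2^{-1}=1+(T_1T_2-T_2T_1)T_1^{-1}T_2^{-1}=1+s^l[Y_1,Y_2]+\cdots,
\]
which proves the claim.

Let $\omega_j$ be the input for $c_jB_j$, compressed to $[(j-1)/q,j/q]$ and extended with period one. The $j$-th term of \eqref{dith} produces the map $\mathrm{id}+\varepsilon c_jB_j+O(\varepsilon^{1+1/r_j})$, and its $L^1$ norm over a period is $O(\varepsilon^{1/r_j})$. These bounds are uniform on a compact neighborhood of $\Omega$. Composing the $q$ maps gives both estimates.
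\end{proof}

We say that the dithers \eqref{dith} \emph{generate} $V$. The next lemma is a period-by-period Lyapunov argument of the kind used in \cite{GZE,GE}. Let $K\subset\Omega\subset D$ be compact, with $x^*\in\operatorname{int}\Omega$. Let $V$ be a smooth vector field on $D$ with $V(x^*)=0$. Suppose that $E\in C^\infty(D)$ and constants $c_1,c_2,\gamma>0$ satisfy
\begin{equation}\label{lyap}
\begin{gathered}
c_1\|x-x^*\|^2\le E(x)\le c_2\|x-x^*\|^2,\qquad \nabla E^\top V\le-4\gamma E\quad\text{on }\Omega,\\
\max_KE<\min_{\partial\Omega}E .
\end{gathered}
\end{equation}
In particular, $x^*$ is exponentially stable for $\dot x=V(x)$.

\begin{lemma}\label{lem:trans}
Under \eqref{lyap}, there are $\bar\theta,C_0>0$ with the following property. Let $0=t_0<t_1<\cdots$ tend to infinity, with $\varepsilon_j=t_{j+1}-t_j\le\bar\theta$. Let $\theta_j=\theta e^{-\mu t_j}$, where $0<\theta\le\bar\theta$ and $0\le\mu\le\gamma$. Consider a solution of \eqref{sys} with $x^0\in K$. Suppose that, whenever $x(t_j)\in\Omega$, it exists on $[t_j,t_{j+1}]$ and satisfies there
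\[
\|x(t_{j+1})-x(t_j)-\varepsilon_jV(x(t_j))\|\le\varepsilon_j\theta_j,\qquad\|x(t)-x(t_j)\|\le\theta_j .
\]
Then, with $\lambda=2\sqrt{c_2/c_1}$,
\[
\|x(t)-x^*\|\le\lambda\|x^0-x^*\|e^{-\gamma t}+C_0\theta e^{-\mu t},\qquad t\ge0 .
\]
\end{lemma}
\begin{proof}
Choose $h$ with $\max_KE<h<\min_{\partial\Omega}E$, and let $\Omega_h=\{x\in\Omega:E(x)\le h\}$. Take $\bar\theta<\operatorname{dist}(\Omega_h,\partial\Omega)$. On $\Omega$ we have $\|\nabla E\|+\|V\|\le C\sqrt E$. Put $E_j=E(x(t_j))$. If $x(t_j)\in\Omega_h$, the ball of radius $\theta_j$ around it lies in $\Omega$. For small $\bar\theta$, Taylor's formula and Young's inequality give
\[
E_{j+1}\le(1-4\gamma\varepsilon_j)E_j+C\varepsilon_j\theta_j\sqrt{E_j}+C\varepsilon_j^2(E_j+\theta_j^2)
\le(1-3\gamma\varepsilon_j)E_j+C'\varepsilon_j\theta_j^2 .
\]
Decrease $\bar\theta$ so that $3\gamma\bar\theta\le1$ and $C'\bar\theta^2\le3\gamma h$. Then $x(t_{j+1})\in\Omega_h$, so the inequality holds for all $j$. Since $1-2\gamma\varepsilon_j\le e^{-2\gamma\varepsilon_j}\le e^{-2\mu\varepsilon_j}$, induction yields
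\[
E_j\le E_0e^{-2\gamma t_j}+(C'/\gamma)\theta_j^2 .
\]
Take square roots and use $\|x(t)-x(t_j)\|\le\theta_j$ and $e^{\gamma\varepsilon_j}<2$.
\end{proof}

\subsection{Main idea of the proposed approach}
\begin{assumption}\label{ass}
The cost $J$ belongs to $C^\infty(D)$, and
\begin{itemize}
\item[A1)] $x^*\in D$ is its only critical point, and $J(x)>J^*:=J(x^*)$ for $x\ne x^*$;
\item[A2)] for an integer $m\ge2$ and some $c_J>0$, we have $J(x)-J^*\ge c_J\|x-x^*\|^m$ near $x^*$.
\end{itemize}
\end{assumption}
Condition A2) remains true when $m$ is increased. For analytic $J$, it follows from A1) with some $m$ by the {\L}ojasiewicz inequality.

A nonempty compact set $K$ is \emph{admissible} if it lies in a compact $\Omega\subset D$ with $\max_KJ<\min_{\partial\Omega}J$. The minimum of $J$ over $\Omega$ is then interior, so $x^*\in\operatorname{int}\Omega$. Compact sublevel sets and small balls around $x^*$ are admissible. If $D=\R^n$ and $J$ is radially unbounded, every nonempty compact set is admissible, and our results are semi-global.

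For $n=1$, the design of \cite{GE} works because $J^{(m-1)}$ has a simple zero at $x^*$. Accordingly, we say that a finite tuple $F$ of differential polynomials \emph{locates} the minimizer of $J$ if
\begin{equation}\label{loc}
F[J](x^*)=0,\qquad\operatorname{rank}DF[J](x^*)=n .
\end{equation}
In this case $\|F[J]\|^2$ has a nondegenerate minimum at $x^*$.

Such a tuple is constructed as in \cite{Boardman,HW}. Start with $F^1=\nabla J$. Given $F^j$, let $i_j=\dim\ker DF^j[J](x^*)$. If $i_j=0$, stop. Otherwise put
\begin{equation}\label{defl}
F^{j+1}=\big(F^j,\ \text{all minors of }DF^j\text{ of order }n-i_j+1\big).
\end{equation}
The nonincreasing sequence $\tau=(i_1,i_2,\dots)$ is the Thom--Boardman symbol of $\nabla J$ at $x^*$. We call it the \emph{type} of $J$. Let $\mathcal T_m$ be the finite set of integer sequences $n\ge i_1\ge\dots\ge i_{\ell-1}>i_\ell=0$ with $\ell\le m-1$. For $\tau\in\mathcal T_m$, rule \eqref{defl} defines a tuple $F_\tau:=F^\ell$ of differential polynomials which depends only on $n$ and $\tau$.

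Termination of deflation at isolated complex roots is known \cite{LVZ,HW}. We need a bound in terms of the real growth exponent.

\begin{lemma}\label{lem:type}
Under Assumption~\ref{ass}, the type $\tau$ of $J$ belongs to $\mathcal T_m$, and $F_\tau$ locates the minimizer of $J$.
\end{lemma}
\begin{proof}
Each $F^j$ vanishes at $x^*$, because the order of the added minors exceeds the rank. It remains to show that $i_p\ge1$ implies $p\le m-2$.

Let $n_j=n-i_j$. Since the tuples are nested, we can choose $f_1,\dots,f_{n_p}$ so that, for each $j\le p$, the first $n_j$ of them are components of $F^j$ whose differentials at $x^*$ form a basis of the row space of $DF^j(x^*)$. Near $x^*$, their common zero set is a manifold of dimension $i_p\ge1$. Let $\xi(s)$ be a smooth unit-speed curve in it with $\xi(0)=x^*$. Then $DF^p(x^*)\xi'(0)=0$, so $F^p\circ\xi=O(s^2)$.

Let $j<p$, let $f$ be a component of $F^j$, and put $\varpi=df_1\wedge\dots\wedge df_{n_j}$, with $\varpi=1$ if $n_j=0$. Each $df_i$ annihilates $\xi'$. Hence the contraction of $df\wedge\varpi$ with $\xi'$ is $(f\circ\xi)'\varpi$. The coefficients of $df\wedge\varpi$ are zero or, up to sign, minors of $DF^j$ of order $n_j+1$. As $\varpi(x^*)\ne0$, we obtain
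\[
|(f\circ\xi)'|\le C\|F^{j+1}\circ\xi\|
\]
for small $s$. Downward induction gives $F^j\circ\xi=O(|s|^{p-j+2})$. Thus $\nabla J\circ\xi=O(|s|^{p+1})$ and $J\circ\xi-J^*=O(|s|^{p+2})$. By A2), $p+2\le m$.
\end{proof}

\begin{remark}[about the class \eqref{iso}]\label{rem:iso}
Under \eqref{iso}, all derivatives of orders $1,\dots,m-1$ vanish at $x^*$. Then $F^j$ lists the derivatives of orders $1,\dots,j$, and the type is $(n,\dots,n,0)$, of length $m-1$. For these costs, knowing the type is the same as knowing $m$.
\end{remark}

\section{Design of two-input extremum seeking system}
\subsection{Generating nonlinear functions of the derivatives}
We would like to generate $-\nabla\|F_\tau\|^2$, but not every element of $\A^n$ belongs to $\Lie$. For instance, when $n=1$ and $J=x^2$, every bracket is a polynomial of degree at most two. The remedy is to multiply by a suitable matrix. For $v\in\R^n$ and integers $j,d\ge1$, define
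\begin{equation}\label{M}
\begin{gathered}
w_v=\partial_vJ\,\partial_v^3J-(\partial_v^2J)^2,\qquad a_{v,j}=\partial_v^jw_v,\\
M_d=\sum_{v\in\{0,\dots,2m+1\}^n}\ \sum_{j=1}^{2m-4}a_{v,j}^{6d}\,vv^\top .
\end{gathered}
\end{equation}
The matrix $M_d$ is positive semidefinite. It is a polynomial in the jet $z=(\partial^\alpha J)_{|\alpha|\le2m}$.

\begin{theorem}\label{thm:gen}
\begin{itemize}
\item[(i)] If the components of $G\in\A^n$ have degree at most $d$, then $M_dG\in\Lie$.
\item[(ii)] Let $G$ be a continuous $\R^n$-valued function of $z$. On every compact set of jets, $M_dG$ is a uniform limit of elements of $\Lie$ that depend only on $z$.
\item[(iii)] If Assumption~\ref{ass} holds and $\nabla^2J(x^*)$ is singular, then $M_d[J](x^*)$ is positive definite.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $v\ne0$, write $f'=\partial_vf$, and let
\[
\mathcal S=\{f\in\A:fv\in\Lie\},\qquad\mathcal R=\{f\in\A:f\mathcal S\subset\mathcal S\}.
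\]
The vector space $\mathcal S$ contains $1$ and $J$. Since $[e_i,fv]=(\partial_if)v$, it is closed under differentiation and contains every $\partial^\alpha J$. It is also closed under $\{f,g\}=fg'-f'g$, because $[fv,gv]=\{f,g\}v$. The set $\mathcal R$ is an algebra with unit, and $\mathcal R\subset\mathcal S$. It is closed under $\partial_v$, since $f'g=(fg)'-fg'$.

We use an identity known from the theory of vector fields on the line, where it serves to recover functions from brackets (see \cite{Razmyslov}):
\begin{equation}\label{wr}
\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\{f_{\pi(1)},\{f_{\pi(2)},\{f_{\pi(3)},g\}\}\}=-2\operatorname{Wr}(f_1,f_2,f_3)\,g .
\end{equation}
Here $\operatorname{Wr}$ is the Wronskian. Both sides are multilinear differential expressions with constant coefficients, so it suffices to check \eqref{wr} for $f_i=e^{p_is}$ and $g=e^{qs}$. After the exponential is cancelled, the left side is the alternating sum of
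\[
(q-p_3)(q+p_3-p_2)(q+p_3+p_2-p_1).
\]
This sum is a cubic form that is alternating in $p_1,p_2,p_3$. Hence it is a constant multiple of the Vandermonde determinant. At $q=0$ the product equals $-p_3^3+p_2^2p_3+p_1p_3^2-p_1p_2p_3$. The outer terms contribute $0$ to the constant, and the inner terms contribute $-1$ each. This proves \eqref{wr}.

Taking $f_1=1$ in \eqref{wr}, we get
\begin{equation}\label{mult}
f'g''-f''g'\in\mathcal R\qquad\text{for all }f,g\in\mathcal S .
\end{equation}
The choice $f=J$, $g=J'$ shows that $w_v\in\mathcal R$. Thus $b=\partial_v^{j-1}w_v$ and $a=b'=a_{v,j}$ belong to $\mathcal R$. By \eqref{mult}, the operator $Tg=b'g''-b''g'$ maps $\mathcal S$ into $\mathcal R$. For $f\in\mathcal S$, both $bf$ and $b^2f$ lie in $\mathcal S$, and the Leibniz rule gives
\begin{equation}\label{cube}
2a^3f=T(b^2f)-2b\,T(bf)+b^2\,Tf\in\mathcal R .
\end{equation}
Consequently, every polynomial in the components of $\Pi(z)=(a,a^3z)$ belongs to $\mathcal S$.

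(i) The field $M_dG$ is a sum of terms $a^{6d}(v^\top G)v$. Let $f_1\cdots f_i$, $i\le d$, be a monomial in the symbols $\partial^\alpha J$. By \eqref{cube},
\[
a^{6d}f_1\cdots f_i=a^{6d-3i}(a^3f_1)\cdots(a^3f_i)\in\mathcal R\subset\mathcal S .
\]
So each term belongs to $\Lie$.

(ii) Let $Z$ be a compact set of jets. The map $\Pi$ is injective where $a\ne0$, and $a^{6d}v^\top G$ vanishes where $a=0$. Hence $a^{6d}v^\top G=H\circ\Pi$ on $Z$ for some function $H$ on $\Pi(Z)$. Since $Z$ is compact, $\Pi:Z\to\Pi(Z)$ is a quotient map, so $H$ is continuous. Approximate $H$ uniformly by polynomials, and sum over $v$ and $j$.

(iii) Take $v_0\ne0$ in the kernel of $\nabla^2J(x^*)$. By A2), we have $J(x^*+sv_0)-J^*=cs^q+O(|s|^{q+1})$ with $c>0$ and $3\le q\le m$. Therefore
\[
w_{v_0}(x^*+sv_0)=-c^2q^2(q-1)s^{2q-4}+O(|s|^{2q-3}).
\]
It follows that $P(v)=a_{v,2q-4}[J](x^*)$ is a nonzero polynomial in $v$, of degree $2q\le2m$. Suppose that $y^\top M_d(x^*)y=0$. Then $(y^\top v)P(v)$ vanishes on the grid $\{0,\dots,2m+1\}^n$. Its degree is at most $2m+1$, so it vanishes identically. Hence $y=0$.
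\end{proof}

\subsection{The Lie bracket system and its stability}
Let $W\in C^\infty(D)$ satisfy
\begin{equation}\label{W}
\nabla W(x^*)=0,\qquad\nabla^2W(x^*)\succ0 .
\end{equation}
The function $W$ may have other critical points, so we combine it with $J$. For gains $\sigma,k>0$, put
\begin{equation}\label{V}
V=-\sigma\big(k\nabla J+M_d\nabla(k^2J+W)\big).
\end{equation}
We must rule out cancellation between $k^2\nabla J$ and $\nabla W$ on a neighborhood that does not shrink as $k$ grows. The following lemma is a quantitative, smooth variant of \cite[Corollary 3.4]{Milnor}. Its proof uses the curve selection lemma \cite[Proposition 8.1.13]{BCR}: each point in the closure of a semialgebraic set is the value at $s=0$ of a real-analytic arc that lies in the set for small $s>0$.

\begin{lemma}\label{lem:angle}
Under Assumption~\ref{ass} and \eqref{W}, there are $c_0>0$ and a ball $B$ centered at $x^*$ such that
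\[
\|\nabla J(x)+\nu\nabla W(x)\|\ge c_0\big(\nu\|x-x^*\|+\|x-x^*\|^{m-1}\big)
\]
for all $x\in B$ and $\nu\in[0,1]$.
\end{lemma}
\begin{proof}
Assume $x^*=0$ and $J^*=0$. Let $P$ be the Taylor polynomial of $J$ of degree $m$, and let $Q=\nabla^2W(0)$. Then $P(x)\ge c_J\|x\|^m/2$ near $0$. Also $\nabla J-\nabla P=O(\|x\|^m)$ and $\nabla W-Qx=O(\|x\|^2)$. So it suffices to prove the bound for $\nabla P+\nu Qx$.

Suppose that it fails. Consider the semialgebraic set of triples $(x,\nu,\eta)$ with $x\ne0$, $\nu\in[0,1]$, $\eta>0$ and
\[
\|\nabla P(x)+\nu Qx\|<\eta\big(\nu\|x\|+\|x\|^{m-1}\big).
\]
Its closure contains a point $(0,\nu_0,0)$. Choose an analytic arc $(x(s),\nu(s),\eta(s))$ leading from this point into the set. Then $\eta=O(s)$ and $x(s)=s^py+O(s^{p+1})$, with $y\ne0$ and $p\ge1$. Hence $x'^\top Qx\ge c\|x\|\|x'\|$ for some $c>0$ and all small $s>0$. For such $s$,
\[
\begin{aligned}
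(P\circ x)'&=x'^\top(\nabla P+\nu Qx)-\nu\,x'^\top Qx\\
&\le\nu(\eta-c)\|x\|\|x'\|+\eta\|x\|^{m-1}\|x'\|\le Cs^{mp}.
\end{aligned}
\]
Thus $P(x(s))\le Cs^{mp+1}$, which contradicts $P(x)\ge c_J\|x\|^m/2$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let Assumption~\ref{ass} and \eqref{W} hold, and let $K\subset\Omega$ be as in the definition of admissibility. There is $\bar k$ such that, for each $k\ge\bar k$, the field \eqref{V} and the function
\[
E=k^2(J-J^*)+W-W(x^*)
\]
satisfy \eqref{lyap} with $\gamma=\sigma\gamma_0$. The constants $c_1,c_2,\gamma_0>0$ do not depend on $\sigma$.
\end{lemma}
\begin{proof}
Clearly $V(x^*)=0$. Take an open ball $B\subset\Omega$ as in Lemma~\ref{lem:angle}, so small that $W-W(x^*)\ge c\|x-x^*\|^2$ on it with $c>0$. On the compact set $\Omega\setminus B$, both $J-J^*$ and $\|\nabla J\|$ have positive lower bounds. The quadratic bounds on $E$ and the last condition of \eqref{lyap} follow for large $k$. Next,
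\begin{equation}\label{dE}
-\sigma^{-1}\nabla E^\top V=k\nabla J^\top\nabla E+\nabla E^\top M_d\nabla E .
\end{equation}
It suffices to bound \eqref{dE} from below by a positive multiple of $\|x-x^*\|^2$.

On $\Omega\setminus B$ we have $\|\nabla W\|+\|x-x^*\|\le C\|\nabla J\|$, with $C$ independent of $k$. There, \eqref{dE} is at least $k(k^2-C)\|\nabla J\|^2$, which is enough for $k^2>C$. If $\nabla^2J(x^*)$ is nonsingular, the same argument applies on all of $\Omega$.

Otherwise, by Theorem~\ref{thm:gen}(iii), we may choose $B$ from the start so that $M_d\succeq m_0I$ on $B$, with $m_0>0$. For $k\ge1$, Lemma~\ref{lem:angle} with $\nu=k^{-2}$ gives $\|\nabla E\|\ge c_0\|x-x^*\|$ on $B$. Hence
\[
k^2\|\nabla J\|\le\|\nabla E\|+\|\nabla W\|\le C_1\|\nabla E\|\quad\text{on }B,
\]
with $C_1$ independent of $k$. For $k\ge2C_1/m_0$, the expression \eqref{dE} is therefore at least $(m_0-C_1/k)\|\nabla E\|^2\ge\frac12m_0c_0^2\|x-x^*\|^2$ on $B$.
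\end{proof}

\subsection{Minima of known type}
Fix $\tau\in\mathcal T_m$, and use \eqref{V} with $W=\|F_\tau\|^2$ and $d=\deg W$. We have $\nabla J=\sum_i[e_i,Je_i]\in\Lie$. By Theorem~\ref{thm:gen}(i), $M_d\nabla J$ and $M_d\nabla W$ also belong to $\Lie$. Thus $V$ is a combination of brackets of length at most $r$, where $r$ depends only on $n,m,\tau$. Let $u^\varepsilon$ generate $V$.

We also allow the period to decrease, in the spirit of the chirped dithers of \cite{YDK}. For $\beta\ge0$, put
\begin{equation}\label{chirp}
t_0=0,\quad\varepsilon_j=\varepsilon e^{-\beta t_j},\quad t_{j+1}=t_j+\varepsilon_j,\qquad
u(t)=u^{\varepsilon_j}(t-t_j)\ \text{ on }[t_j,t_{j+1}).
\end{equation}
For $\beta=0$ these are the periodic dithers \eqref{dith}. The inputs depend only on $n,m,\tau$ and the parameters $\sigma,k,\varepsilon,\beta$.

\begin{theorem}\label{thm:known}
Let $J$ satisfy Assumption~\ref{ass} and have type $\tau$, and let $K$ be admissible. For every sufficiently large $k$, there are $\lambda,\gamma_0>0$ with the following property. For every $\sigma>0$, there are $C,\bar\varepsilon>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$, $\beta\ge0$ and $x^0\in K$, the solution of \eqref{sys} with the inputs \eqref{chirp} satisfies
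\[
\|x(t)-x^*\|\le\lambda\|x^0-x^*\|e^{-\gamma t}+C\varepsilon^{1/r}e^{-\min\{\beta/r,\,\gamma\}t},\qquad t\ge0,
\]
where $\gamma=\sigma\gamma_0$. In particular, $x^*$ is practically exponentially stable for $\beta=0$, and $x(t)\to x^*$ exponentially for $\beta>0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:type}, $\nabla W(x^*)=0$ and $\nabla^2W(x^*)=2DF_\tau(x^*)^\top DF_\tau(x^*)\succ0$. Lemma~\ref{lem:lyap} gives \eqref{lyap} for large $k$. The times $t_j$ tend to infinity, since otherwise the $\varepsilon_j$ would have a positive lower bound. Put $\mu=\min\{\beta/r,\gamma\}$ and $\theta=C\varepsilon^{1/r}$, with $C$ from Lemma~\ref{lem:real}. Then $C\varepsilon_j^{1/r}\le\theta e^{-\mu t_j}$. For small $\varepsilon$, Lemma~\ref{lem:real} therefore supplies the hypotheses of Lemma~\ref{lem:trans}, which gives the estimate.
\end{proof}

\begin{remark}[about relation to \cite{GE}]
By Remark~\ref{rem:iso}, Theorem~\ref{thm:known} applies to all smooth costs satisfying A1) and \eqref{iso}. It uses the same structural information as \cite{GE}, namely $m$, and no condition on the derivatives of order $m-1$. The other types cover the costs for which \eqref{iso} fails. For $\beta>0$, the residual term disappears although $J^*$ is unknown. The inputs are then unbounded, and we do not claim stability in the sense of Lyapunov.
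\end{remark}

\subsection{Minima of unknown type}
When the type is unknown, we use all types at once and let saturation switch off the unsuitable ones. Fix $\psi\in C^\infty(\R)$ with $\psi(s)=s$ for $s\le1/2$ and $\psi(s)=1$ for $s\ge1$. For a tolerance $\delta>0$, let $V$ be given by \eqref{V} with $d=1$ and
\begin{equation}\label{Wdelta}
W=\delta\sum_{\tau\in\mathcal T_m}\psi\big(\|F_\tau\|^2/\delta\big).
\end{equation}
Each $F_\tau$ involves derivatives of order at most $m-1$, so $V$ is a smooth function of the jet $z$. By Theorem~\ref{thm:gen}(ii), for each $N\in\mathbb N$ we can fix $V_N\in\Lie$ with
\begin{equation}\label{VN}
\|V_N(z)-V(z)\|\le1/N\qquad\text{for }\|z\|\le N .
\end{equation}
Let $u^{N,\varepsilon}$ be periodic dithers generating $V_N$. They depend only on $n,m$ and the parameters $\delta,k,\sigma,N,\varepsilon$.

\begin{theorem}\label{thm:unknown}
Let $J$ be any cost satisfying Assumption~\ref{ass}, and let $K$ be admissible. Fix any sufficiently small $\delta$, and then any sufficiently large $k$. There are $\lambda,\gamma_0>0$ such that the following holds for every $\sigma>0$.
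\begin{itemize}
\item[(i)] The point $x^*$ is exponentially stable for $\dot x=V[J](x)$.
\item[(ii)] For every $\rho>0$ there is $\bar N$, and for every $N\ge\bar N$ there is $\bar\varepsilon>0$, such that the solutions of \eqref{sys} with the dithers $u^{N,\varepsilon}$, $\varepsilon\in(0,\bar\varepsilon]$, and $x^0\in K$ satisfy \eqref{pes} with $\gamma=\sigma\gamma_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathcal T^0=\{\tau\in\mathcal T_m:F_\tau[J](x^*)=0\}$. Take $\delta$ smaller than each of the finitely many positive numbers $\|F_\tau[J](x^*)\|^2$ with $\tau\notin\mathcal T^0$. Near $x^*$, the corresponding terms of \eqref{Wdelta} are constant, and
\[
W=\mathrm{const}+\sum_{\tau\in\mathcal T^0}\|F_\tau\|^2 .
\]
Each term of this sum has zero gradient and a positive semidefinite Hessian at $x^*$. By Lemma~\ref{lem:type}, the true type belongs to $\mathcal T^0$, and its term has a positive definite Hessian. Thus \eqref{W} holds. Lemma~\ref{lem:lyap} gives \eqref{lyap} for large $k$, and (i) follows.

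Apply Lemma~\ref{lem:trans} to $V[J]$. Its constants $\lambda,\bar\theta,C_0$ do not depend on $N$. Put $\theta=\min\{\bar\theta,\rho/C_0\}$. Choose $\bar N\ge2/\theta$ so large that the jet of $J$ has norm at most $\bar N$ on $\Omega$. For $N\ge\bar N$, inequality \eqref{VN} gives $\|V_N[J]-V[J]\|\le\theta/2$ on $\Omega$. Let $C,r,\varepsilon_0$ be the constants of Lemma~\ref{lem:real} for $V_N$. Choose $\bar\varepsilon\le\min\{\varepsilon_0,\bar\theta\}$ with $C\bar\varepsilon^{1/r}\le\theta/2$. The hypotheses of Lemma~\ref{lem:trans} then hold with $t_j=j\varepsilon$ and $\mu=0$, which proves (ii).
\end{proof}

\begin{remark}[about decay rate]
One could also seek \eqref{pes} by letting the gain of a gradient-based design tend to infinity as $\rho\to0$. Such a family has no limiting vector field. In Theorems~\ref{thm:known} and~\ref{thm:unknown}, as in \cite{GE}, the smooth field $V$ is fixed before $\rho$ is chosen, and the exponential rate belongs to this field.
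\end{remark}

\subsection{Necessary conditions}
A \emph{Lie bracket law} is a fixed finite linear combination $V$ of iterated brackets of fields $g_1\circ J,\dots,g_p\circ J$, with arbitrary $g_i\in C^\infty(\R;\R^n)$. It is a polynomial in the derivatives of $J$ of positive order, with coefficients that are smooth functions of $J$.

We say that $V$ \emph{stabilizes} $J$ if $x^*$ is a locally exponentially stable equilibrium of $\dot x=V[J](x)$. This is equivalent to $V[J](x^*)=0$ with $DV[J](x^*)$ Hurwitz \cite[Corollary 4.3]{Khalil}. It is necessary for practical exponential stability of any ES system whose solutions converge to those of $\dot x=V[J](x)$: let $\varepsilon\to0$ and then $\rho\to0$ in \eqref{pes}.

\begin{theorem}\label{thm:nec}
\begin{itemize}
\item[(i)] Let $\mathcal F$ be a family of costs that satisfy Assumption~\ref{ass} with a common $m$ and have singular Hessians at their minimizers. Let $\mathcal F$ be closed under addition of constants. One Lie bracket law stabilizes all $J\in\mathcal F$ if and only if one tuple of differential polynomials locates all their minimizers. The law can then be chosen in $\Lie$.
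\item[(ii)] Let $n\ge2$, and let $m\ge4$ be even. No finite sum $V=\sum_\alpha c_\alpha\partial^\alpha J$ with constant $c_\alpha\in\R^n$ stabilizes all positive definite forms of degree $m$.
\item[(iii)] Let $n\ge1$, and let $m\ge4$ be even. The polynomials
\[
J_b(x)=\sum_{i=1}^nx_i^m+bx_1^{m-1}+b^2x_1^{m-2},\qquad b\in\R,
\]
are convex and satisfy Assumption~\ref{ass}. No single $C^1$ function $V$ of finitely many $\partial^\alpha J$ stabilizes them all. Moreover, there is no sequence of Lie bracket laws such that each $J_b$ is stabilized by all but finitely many of them.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $V$ stabilizes every cost in $\mathcal F$. Let $F$ be obtained by evaluating the coefficients of $V$ at the cost value $0$. For $J\in\mathcal F$,
\[
V[J-J^*]-F[J]=O(J-J^*)=O(\|x-x^*\|^2).
\]
Since $J-J^*\in\mathcal F$, condition \eqref{loc} follows. Conversely, suppose that $F$ locates all the minimizers. Put $W=\|F\|^2$, $d=\deg W$, and $V=-M_d\nabla W$. By Theorem~\ref{thm:gen}, $V\in\Lie$ and, for each $J\in\mathcal F$, we have $\nabla W^\top V\le-c\|x-x^*\|^2$ near $x^*$ with some $c>0$. As $W$ has a nondegenerate minimum there, $V$ stabilizes $J$.

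(ii) The forms of degree $m-1$ make up a space of dimension greater than $n$. Hence $V[q](0)=0$ for some nonzero form $q$ of this degree. The degree is odd, so $q(v)>0$ for some unit vector $v$. Write $x=sv+y$ with $y\perp v$, and put
\[
P(x)=\int_0^sq(tv+y)\,dt+A\|y\|^m .
\]
On the unit sphere, the integral is positive near $\pm v$. So the form $P$ is positive definite for large $A$. However, $DV[P](0)v=V[\partial_vP](0)=V[q](0)=0$, and $DV[P](0)$ is not Hurwitz.

(iii) The part of $J_b$ that depends on $x_1$ is at least $\frac34x_1^m$. Its second derivative is
\[
x_1^{m-4}\big(m(m-1)x_1^2+(m-1)(m-2)bx_1+(m-2)(m-3)b^2\big).
\]
This is nonnegative, because $(m-1)(m-2)\le4m(m-3)$. Thus $J_b$ is convex and satisfies Assumption~\ref{ass} with $x^*=0$.

Put $\varphi(b)=V[J_b](0)$. Since $\partial_bJ_b|_{b=0}=\frac1m\partial_1J_0$, the chain rule gives
\[
\varphi'(0)=\tfrac1m\,DV[J_0](0)\,e_1 .
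\]
If $\varphi\equiv0$, then $V$ does not stabilize $J_0$. This proves the first assertion. For a Lie bracket law, $\varphi$ is a polynomial, because $J_b(0)=0$ for all $b$. Hence a Lie bracket law that stabilizes infinitely many $J_b$ fails for $J_0$. Suppose that a sequence as in the statement exists. Since $\R$ is uncountable, there is an index beyond which all its members stabilize the same infinite set of costs $J_b$. All these members fail for $J_0$, a contradiction.
\end{proof}

Part (ii) applies to the fields of \cite{GE,GE26,AGE}, and shows that nonlinear dependence on $J$ is necessary. Part (iii) shows that the tuning in Theorem~\ref{thm:unknown} must depend on the cost. It also shows that finite combinations of brackets cannot handle unknown types through a parameter that only has to be large enough.

\section{Examples}\label{sec:ex}
Both costs below are radially unbounded on $\R^2$ and satisfy Assumption~\ref{ass} with $x^*=0$ and $m=4$. Theorems~\ref{thm:known} and~\ref{thm:unknown} apply to them semi-globally.

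\subsection{Homogeneous cost function}
The form $J=2(x_1^2+3x_1x_2+x_2^2)^2+x_1^2x_2^2$ is positive definite. It satisfies \eqref{iso} and has type $(2,2,0)$. We compute
\[
\begin{aligned}
(\partial_1^3J,\partial_2^3J)&=(48x_1+72x_2,\ 72x_1+48x_2),\\
(\nabla\Delta J)^\top&=(140x_1+144x_2,\ 144x_1+140x_2).
\end{aligned}
\]
With unit gain, the flows of \cite{GE} and \cite{AGE} have the positive eigenvalues $24$ and $4$, respectively, in the direction $(1,-1)$. Adding $-\nabla J$ as in \cite{GE26} does not change the linearization. The minimizer is unstable for all three flows.

\subsection{Cost function with a curved valley}
Let $J=\eta^2+x_1^4$, where $\eta=x_2-x_1-x_1^2$. Condition \eqref{iso} fails for every exponent. Moreover, $\partial_1^3J(0)=12$ and $\nabla\Delta J(0)=(12,-4)^\top$. So the minimizer is not even an equilibrium of the three flows above.

Here $\partial_2J=2\eta$, and $\nabla^2J(0)$ has rank one. The first step of \eqref{defl} adds
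\[
h=\det\nabla^2J=24x_1^2-8\eta,
\]
which leaves the rank equal to one. The second step adds, among other minors,
\[
\det\frac{\partial(\partial_2J,h)}{\partial(x_1,x_2)}=-96x_1 .
\]
The rank is now two, and the type is $(1,1,0)$.

\subsection{Limitations}
Our results concern which minima can be stabilized, and we report no simulations. The brackets produced by Theorem~\ref{thm:gen} are much longer than those in \cite{GE}. The exponent $1/r$ is therefore small, and the required frequencies may be very high. The admissible values of $\delta,k,N,\varepsilon$ depend on the cost and are not estimated explicitly. We also assume $J\in C^\infty$, whereas \cite{GE} needs only $C^m$. When the assumptions of \cite{GE} are known to hold, that design is simpler.

\section{Conclusions \& Future Work}
System \eqref{sys} can make every smooth minimum of finite order practically exponentially stable, in any dimension and without sign conditions on high-order derivatives. The Thom--Boardman type takes over the role that the degree plays in one variable. If the type is known, one finite combination of brackets is enough. If it is unknown, an upper bound on the order is enough, at the price of brackets whose length increases with the accuracy.

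It remains open to determine the shortest bracket length needed for a given type, and to obtain explicit tuning rules. Extensions to non-isolated minima and to dynamic plants are also of interest.

\end{document}
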